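# All-or-None Bursts: Continuation Beyond Blow-up in a Nonlocal Model of Cell Polarity Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pollen tube grows where the signaling protein ROP1 gathers on its membrane. Xiao, Brunel, Yang and Cui describe this process by an integro-partial differential equation in which a positive feedback of order $\alpha$ draws on a finite cytosolic pool. When $\alpha>3$, the finite pool does not prevent blow-up. We ask what the model predicts afterwards, and we answer the question for symmetric single-peaked data. If the feedback is saturated and the saturation is then removed, the solutions converge for all time to one limit, whatever the form of the saturation. At each blow-up time this limit transfers the entire remaining pool to the tip as a Dirac mass. It is smooth again immediately, and stays smooth for a refractory period of fixed length. We also show that a burst can carry any fraction in $[0,1)$ of the total ROP1, that bursts of size zero are singularities of type II, and that a cell can burst more than once.

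## 1. Introduction

Tip growth of a pollen tube is directed by a cap of active ROP1 on the apical membrane. The cap recruits more ROP1 from the cytosol, and is opposed by deactivation and lateral diffusion. Because the cell holds a fixed amount of the protein, recruitment slows as the cap grows. Altschuler et al. (2008) modeled such a mechanism in yeast with linear feedback. Xiao et al. (2016) introduced a feedback of order $\alpha>1$, described the steady states, and estimated the feedback rates from them.

Several studies bear on the dynamics of this model. Tian et al. (2019) coupled it to calcium and studied oscillations. Chi et al. (2026) classified the spectra of closely related nonlocal eigenvalue problems on the line. The same reaction term arises in population dynamics, where Bian and Chen (2016) and Bian et al. (2017) proved global existence for $\alpha<1+2/n$ in dimension $n\ge2$ and for $\alpha<2$ in dimension one. The latter paper conjectured global existence for all larger exponents in the Neumann problem. None of these works follows a solution past a singularity.

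Continuation past blow-up has been studied for other equations. For $u_t=u_{xx}+u^\alpha$ it is impossible: Baras and Cohen (1987) showed that solutions with truncated reaction terms diverge everywhere after the blow-up time, and Quirós et al. (2004) described the onset of this avalanche. For the Keller–Segel system a continuation exists, but its form depends on the approximation (Luckhaus et al., 2012). The nearest analogue of our result is the jump rule for mean-field integrate-and-fire neurons (Delarue et al., 2015), which comes from a different mechanism. In a transport model of cell polarity, Calvez et al. (2012) interpret blow-up as polarization.

In this paper, we determine what happens when an avalanche is fed by a finite pool. Two difficulties arise. First, the equation has no comparison principle, and a small fall in the pool might conceivably quench the singularity. We show that it cannot: the pool always empties completely. Second, the solution must restart from a Dirac mass, which is not an admissible datum for a source $u^\alpha$ with $\alpha>3$ (compare Brezis and Friedman, 1983). We show that an empty pool makes this restart well posed. To our knowledge, this is the first continuation result for this class of equations.

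The paper is arranged as follows. Section 2 presents the model and its mass balance. Section 3 constructs the continuation and proves that it is unique. Section 4 treats the size and recurrence of bursts, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. An Integro-Differential Equation Model with Saturated Feedback

In the model of Xiao et al. (2016), the membrane intensity $R$ satisfies

$$R_t=DR_{xx}-k_{nf}R+k_{pf}R^\alpha\Big(1-\frac1{R_{tot}}\int_{-L_0}^{L_0}R\,dx\Big),\qquad R(\pm L_0,t)=0. \tag{1}$$

Put $u(x,t)=L_0R(L_0x,L_0^2t/D)/R_{tot}$ on $I=(-1,1)$, and let

$$a=k_{nf}L_0^2/D,\qquad b=k_{pf}(R_{tot}/L_0)^{\alpha-1}L_0^2/D .$$

Then (1) is the case $f(s)=s^\alpha$ of

$$u_t=u_{xx}-au+b\,c(t)f(u),\qquad c(t)=1-\int_Iu\,dx,\qquad u(\pm1,t)=0. \tag{2}$$

We call $c$ the *pool* and $g=bcf(u)$ the *source*.

Let $\mathcal F$ be the class of nondecreasing functions $f$ on $[0,\infty)$ with $f(0)=0$ such that $f(s)/s^\alpha$ is nonincreasing with values in $(0,1]$. These functions are locally Lipschitz, uniformly over $\mathcal F$, and satisfy $f(\theta s)\le\theta^\alpha f(s)$ for $\theta\ge1$. Bounded members describe saturated feedback. Examples are the Hill function $s^\alpha/(1+(s/n)^\alpha)$ and the truncation $\min(s,n)^\alpha$.

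A *cap* is an even Lipschitz function on $[-1,1]$ that is nonincreasing on $[0,1]$, vanishes at $\pm1$, and has integral at most one. The positive steady states have this shape. For $K\ge2+b/4$, a *$K$-cap* is a cap with

$$u(x)\le K(1-x)-\tfrac b2(1-x)^2\qquad(\tfrac12\le x\le1). \tag{3}$$

Every cap is a $K$-cap for some $K$. From now on, all data are $K$-caps. Constants may depend on $a,b,\alpha,K$, but never on $f$.

By standard semilinear theory, (2) has a unique classical solution on a maximal interval $[0,T)$, and $\|u(t)\|_\infty\to\infty$ if $T<\infty$. On compact subintervals of $[0,T)$, the solution depends continuously on $f$ and on the datum in the uniform norm.

**Lemma 1.** *Each $u(\cdot,t)$ is a $K$-cap. With $\Lambda=a+2K$,*

$$c'=\omega(t)-\|g(t)\|_1,\qquad 0\le\omega\le\Lambda .$$

*Consequently, for $s<t$,*

$$0\le\int_s^t\|g\|_1\le c(s)-c(t)+\Lambda(t-s). \tag{4}$$

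*If $f$ is bounded, then $T=\infty$. If $T<\infty$, then $c(T-)$ exists, and $u(t)$ converges in $L^1$, and uniformly away from $x=0$, to a function $u(\cdot,T-)$ of integral $1-c(T-)$.*

**Lemma 2.** *Suppose that $u(0,t_1)\le M/2$, that $u(0,t_2)=M>0$, and that $u\le M$ on $[t_1,t_2]$. Then*

$$\int_{t_1}^{t_2}\|g\|_1\ge\frac14\Big(\frac{M^3}{b\,f(M)}\Big)^{1/2}.$$

**Remark 1.** If $\alpha\le3$, each doubling of the peak above height one uses at least $1/(4\sqrt b)$ of the source. By (4), there is then no blow-up. This is the threshold $1+2/n$ suggested by the work of Bian and Chen, and we claim no novelty for its value. In the rest of the paper, $\alpha>3$.

## 3. Continuation Analysis

In this section, we first show that a singularity empties the pool. We then show that an empty pool restores regularity.

### 3.1 Depletion of the pool

The first lemma says that a high peak must double quickly while the pool is nearly constant.

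**Lemma 3.** *For each $\eta>0$ there is $A\ge1$ such that no solution, for any $f\in\mathcal F$, has both of the following properties:*

1. *$u(0,t_0)=M\ge A$ and $\rho:=M/f(M)\le M^{-2}$;*
2. *on the interval $|t-t_0|\le A\rho$, the solution exists, $u\le2M$, $c\ge\eta$, and $c$ has oscillation at most $1/A$.*

**Lemma 4.** *Let $u$ be a solution with $f(s)=s^\alpha$ that blows up at time $T$. Let $f_n\in\mathcal F$ converge pointwise to $s^\alpha$, and let the corresponding solutions $u_n$ satisfy $u_n(0)\to u(0)$ uniformly. If all $u_n$ exist on a common interval $[0,T+\delta_0]$ with $\delta_0>0$, and their pools $c_n$ converge pointwise to $\bar c$, then $\bar c(T+)=0$.*

### 3.2 Refractory period and restart

Let $S(t)$ be the Dirichlet semigroup of $\partial_x^2-a$ on $I$.

**Lemma 5.** *There are constants $\tau,C>0$ with the following property. Let $f\in\mathcal F$ and $c(0)\le\theta$, where $0<\theta\le\tau/2$. Put $h(t)=S(t)u(0)$ and $H(t)=\|h(t)\|_\infty$. Then, for $2\theta\le t\le\tau$ and $t<T$,*

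$$0\le u-h\le C\sqrt t\le\tfrac14\le H(t),\qquad c(t)f(H(t))\le Ct^{-1/2}. \tag{5}$$

*In particular, either $T\le2\theta$ or $T>\tau$.*

The constants do not depend on the height of the initial peak. This allows us to start from measures. Weak convergence of measures is understood against $C[-1,1]$.

**Lemma 6.** *Let $\mu$ be a probability measure on $[-1,1]$, and let $f(s)=s^\alpha$. Two classical solutions on $(0,t_1]$ whose values are $K$-caps, and which both tend weakly to $\mu$ as $t\downarrow0$, coincide.*

### 3.3 Existence, uniqueness and convergence

A *burst solution* has a possibly empty set of times $0<T_1<T_2<\cdots$ with no finite accumulation point. At all other positive times, it solves (2) classically with $f(s)=s^\alpha$, and its values are $K$-caps for some $K$. It is unbounded as $t\uparrow T_k$, and its weak limit as $t\downarrow T_k$ is

$$u(T_k+)=u(\cdot,T_k-)\,dx+q_k\delta_0,\qquad q_k=c(T_k-). \tag{6}$$

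We call $q_k$ the *size* of the burst. Our main result is the following.

**Proposition 1.** *Let $\alpha>3$ and $a,b>0$, and let $u_0$ be a $K$-cap.*

1. *There is exactly one burst solution $u$ on $[0,\infty)$ with datum $u_0$. It satisfies $T_{k+1}-T_k>\tau$ and*
$$\|u(T_k+t)\|_\infty\le(4\pi t)^{-1/2}+\tfrac14\qquad(0<t\le\tau).$$
2. *Let $f_n\in\mathcal F$ be any bounded functions converging pointwise to $s^\alpha$. Let $u_n$ be the corresponding solutions, with $K$-cap data converging uniformly to $u_0$. Then $u_n\to u$ uniformly on $[-1,1]\times J$ for every compact set $J\subset[0,\infty)$ that contains no burst time.*

**Corollary 1.** *If $K$-caps converge uniformly to $u_0$, their burst solutions converge to $u$ in the same sense.*

**Remark 2.** By Lemma 1, no atom forms as $t\uparrow T_k$. The whole Dirac mass in (6) is created at the instant $T_k$. Its size is the pool available at that instant, and does not depend on how the feedback saturates.

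## 4. Size and Recurrence of Bursts

We now show that bursts occur, and that those of positive size are robust.

**Lemma 7.** *Suppose that the first burst of $u$ occurs at time $T$ and has size $q>0$. If $K$-caps converge uniformly to $u(0)$, then their solutions eventually blow up, and their first burst times and sizes converge to $T$ and $q$.*

**Proposition 2.** *For all $\alpha>3$, $a,b>0$ and $q\in[0,1)$, there is a smooth cap whose first burst has size exactly $q$. At a burst of size zero,*

$$(T-t)^{1/(\alpha-1)}u(0,t)\to\infty\qquad(t\uparrow T).$$

**Remark 3.** The last statement means that the blow-up is of type II, that is, faster than the rate of the equation $u'=u^\alpha$. This never happens for nonnegative solutions of $u_t=u_{xx}+u^\alpha$ on an interval with Dirichlet conditions (Giga and Kohn, 1987).

**Proposition 3.** *For every $\alpha>3$, there are $a,b>0$ and a smooth cap whose burst solution has at least two bursts of positive size.*

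## 5. Discussion

We have shown that model (1) has a canonical evolution from cap data for every $\alpha>1$. For $\alpha\le3$ it is classical. For $\alpha>3$ it may be interrupted by all-or-none bursts, each followed by a refractory period. Xiao et al. (2016) use $\alpha=1.2$, so their data analysis lies in the classical range. For strongly cooperative feedback, Proposition 1 justifies using the power law across a singularity without specifying a saturation mechanism.

Our proofs use symmetry and monotonicity to confine the singularity to the tip. If several peaks blow up together, the division of the pool among them might depend on the saturation. We have not treated that case, or a two-dimensional membrane. We also leave open whether a solution can burst infinitely often.

## Appendix: Proofs

Let $\Gamma_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and let $p_t$ be the Dirichlet heat kernel of $I$. Then $S(t)$ has kernel $e^{-at}p_t$. Comparison with $\Gamma_t(x-y)-\Gamma_t(2-x-y)-\Gamma_t(2+x+y)$ gives

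$$\Gamma_t(x-y)-2\Gamma_t(\tfrac12)\le p_t(x,y)\qquad(|x|\le\tfrac12), \tag{7}$$

and $p_t(x,y)\le\Gamma_t(x-y)$ everywhere. In particular, $p_t(x,y)\ge\kappa t^{-1/2}$ when $|x|,|y|\le\sqrt t$ and $t$ is small. The letter $\kappa$ denotes positive constants that may change from line to line.

### A.1 Proof of Lemma 1

The maximum principle gives $u\ge0$, and uniqueness gives evenness. For $0<\lambda<1$, the function $u(2\lambda-x,t)-u(x,t)$ solves a linear parabolic equation with bounded coefficients on $(\lambda,1)$. It is nonnegative on the parabolic boundary, hence everywhere. So $u$ is nonincreasing on $[0,1]$.

Integrating (2) gives

$$c'=\omega-bc\int f(u),\qquad \omega=a\int u+2|u_x(1,t)|\ge0 .$$

Hence $c\ge0$, and monotonicity yields $u\le1/(2|x|)$. On $[\frac12,1]$ we therefore have $u\le1$ and $g\le b$. The right side of (3) is a supersolution there, and is at least one at $x=\frac12$. Thus (3) persists, $|u_x(1,t)|\le K$, and $\omega\le\Lambda$. This proves (4). If $f$ is bounded, so is $g$, and $u$ is global.

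The bound $u\le1/(2|x|)$ also bounds $g$ away from the tip. By parabolic estimates, all solutions, for all $f\in\mathcal F$, share a modulus of continuity on $\{r\le|x|\le1,\ t\ge t_1\}$ for each $r,t_1>0$. We call this *equicontinuity off the tip*.

Finally, let $T<\infty$. Since $c-\Lambda t$ is nonincreasing, $c(T-)$ exists. By (4), $g\in L^1(I\times(0,T))$, so Duhamel's formula gives convergence in $L^1$. ∎

### A.2 Proof of Lemma 2

Let $\sigma=\int_{t_1}^{t_2}\|g\|_1$. In Duhamel's formula, use $\|g\|_\infty\le bf(M)$ on the last $\delta$ units of time, and $\|S(t)\|_{L^1\to L^\infty}\le(4\pi t)^{-1/2}$ on the rest. This gives

$$M/2\le\delta bf(M)+\sigma(4\pi\delta)^{-1/2}.$$

Take $\delta=M/(4bf(M))$. ∎

### A.3 Proof of Lemma 3

The rescaling method follows Poláčik et al. (2007), and the use of a weighted energy to make the limit stationary follows Quittner (2016).

Suppose that there are counterexamples with $A\to\infty$. Then $\rho\to0$. On $|y|\le\rho^{-1/2}$, $|s|\le A$, the functions $U(y,s)=u(\sqrt\rho\,y,t_0+\rho s)/M$ satisfy

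$$U_s=U_{yy}-a\rho U+\beta(s)G(U),\qquad 0\le U\le2,\qquad U(0,0)=1 .$$

Here $\beta=bc\in[b\eta,b]$ and $G(z)=f(Mz)/f(M)$. On $[0,2]$ we have

$$\min(z,1)^\alpha\le G(z)\le2^\alpha,\qquad \Phi(z):=\int_0^zG\le2G(z).$$

At the spatial endpoints, $U=0$ and $|U_y|\le K\sqrt\rho/M\to0$.

Fix $R\ge1$. Since $c'\le\Lambda$, the total variation of $\beta$ on $|s|\le2R^2$ is at most $b(1/A+8\Lambda R^2\rho)$, which tends to zero. Let $\phi(y)=\operatorname{sech}(y/R)$, so that $|\phi'|\le\phi/R$, $|\phi''|\le\phi/R^2$ and $\int\phi\le\pi R$. Multiply the equation first by $\phi$ and then by $U\phi$, and integrate. For large $A$ we obtain

$$\int_{-2R^2}^{2R^2}\!\int\big(G(U)+U_y^2\big)\phi\,dy\,ds\le CR,$$

with $C$ independent of $R$. Define

$$E(s)=\int\big(\tfrac12U_y^2+\tfrac12a\rho U^2-\beta\Phi(U)\big)\phi\,dy .$$

By the preceding bound, there are $s_-\in[-2R^2,-R^2]$ and $s_+\in[R^2,2R^2]$ with $|E(s_\pm)|\le C/R+o(1)$. Moreover,

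$$\begin{aligned}E'&=-\int U_s^2\phi-\int U_yU_s\phi'-\beta'\int\Phi(U)\phi\\&\le-\frac12\int U_s^2\phi+\frac1{2R^2}\int U_y^2\phi+CR|\beta'| .\end{aligned}$$

Integrating from $s_-$ to $s_+$ gives

$$\int_{-R^2}^{R^2}\!\int U_s^2\phi\le C/R+o(1).$$

By parabolic estimates, a subsequence converges locally uniformly on $\mathbb R^2$ to a function $V$ with $V(0,0)=1$. Letting $R\to\infty$ shows that $V$ is independent of $s$. Hence $-V''\ge b\eta\min(V,1)^\alpha$ in distributions. A bounded concave function on $\mathbb R$ is constant, so $V\equiv1$, which contradicts this inequality. ∎

### A.4 Proof of Lemma 4

We have $\bar c=c$ on $[0,T)$. By (4), $\eta:=\bar c(T+)\le c(T-)$. Suppose that $\eta>0$. On $J=[T-\delta,T+\delta]$,

$$c_n(T+\delta)-2\Lambda\delta\le c_n(t)\le c_n(T-\delta)+2\Lambda\delta. \tag{8}$$

So, for small $\delta$ and large $n$, we have $c_n\ge\eta/2$ on $J$.

**Case 1: $q:=c(T-)-\eta>0$.** Fix a small $t_1\le\delta/2$, and let $0<r<\sqrt{t_1}$. Choose $s\in(0,\delta/2)$ so small that, for large $n$, two things hold between the times $T-s$ and $T+s$:

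- the total mass of $u_n$ rises by at least $3q/4$;
- its mass in $|x|\ge r$ changes by at most $q/4$.

The second is possible by equicontinuity off the tip. Then $\int_{|x|<r}u_n(T+s)\ge q/2$. By (7),

$$u_n(x,T+s+t)\ge\kappa qt^{-1/2}\qquad(r^2\le t\le t_1,\ |x|\le\sqrt t),$$

with $\kappa$ independent of $r$. Inserting this in (4) and letting $n\to\infty$ gives

$$1+\Lambda\delta\ge b\eta(\kappa q)^\alpha\int_{r^2}^{t_1}t^{(1-\alpha)/2}\,dt .$$

The right side diverges as $r\to0$, a contradiction.

**Case 2: $c(T-)=\eta$.** Take $A$ from Lemma 3 for the value $\eta/2$. By (8) and (4), we may reduce $\delta$ so that, for large $n$,

$$\operatorname{osc}_Jc_n\le1/A,\qquad\int_J\|g_n\|_1\le1/(4\sqrt b).$$

Choose $M_0\ge A$ such that $AM_0^{-2}\le\delta/4$ and such that $u_n\le M_0/2$ on $[0,T-\delta/2]$ for large $n$. Since $u$ blows up at $T$, we can fix one large $n$ for which $u_n$ reaches $M_0$ before time $T$. Let $t_i$ be the first time at which $u_n(0,\cdot)=M_i:=2^iM_0$. Thus $T-\delta/2<t_0<T$.

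Suppose that $t_i$ exists and $t_i\le T+\delta/3$. Lemma 2 on $[T-\delta/2,t_i]$ gives $f_n(M_i)\ge M_i^3$, that is, $\rho_i:=M_i/f_n(M_i)\le M_i^{-2}$. The interval $|t-t_i|\le A\rho_i$ therefore lies in $J$. By Lemma 3, $u_n$ exceeds $2M_i$ somewhere in it. Hence

$$t_{i+1}\le t_i+AM_i^{-2}.$$

Since $A\sum_iM_i^{-2}\le\delta/3$, induction shows that every $t_i$ exists and is at most $T+\delta/3$. So $u_n$ is unbounded on $J$, a contradiction. ∎

### A.5 Proof of Lemma 5

Write $u=h+v$, where $v(t)=\int_0^tS(t-s)g(s)\,ds\ge0$. By (4), both $c(t)$ and $\int_0^t\|g\|_1$ are at most $\theta+\Lambda t$. We may assume $T>2\theta$, and we work with $t\le\tau$, $t<T$.

**Step 1: Width of the linear profile.** For small $\tau$,

$$\int h=1-c-\int v\ge1-2(\theta+\Lambda t)\ge\tfrac12 .$$

The function $h$ is even and nonincreasing on $[0,1]$, so $H=h(0,t)\ge\frac14$. Also, $H$ is nonincreasing in $t$. For $|x|\le\sqrt t$,

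$$\tfrac12\big[\Gamma_t(x-y)+\Gamma_t(x+y)\big]\ge e^{-1/4}\Gamma_t(y).$$

Evenness of $u(0)$ and (7) now give

$$h(x,t)\ge e^{-1/4}H-2\Gamma_t(\tfrac12)\ge H/2\qquad(|x|\le\sqrt t),$$

again for small $\tau$.

**Step 2: Size of the pool.** Let $t\ge\theta$. For $s\in[t/2,t]$, Step 1 gives

$$b\int f(u(s))\ge\lambda:=2^{-\alpha}b\sqrt t\,f(H(t)).$$

Thus $c'\le\Lambda-\lambda c$ on this interval. Using $e^{-z}\le1/z$, we get

$$c(t)\le c(t/2)e^{-\lambda t/2}+\Lambda/\lambda\le(2+2\Lambda)/\lambda .$$

This proves $c(t)f(H(t))\le C_1t^{-1/2}$ for $t\ge\theta$.

**Step 3: Size of the remainder.** By Fubini's theorem and the $L^1\to L^\infty$ bound for $S$,

$$\int_0^{2\theta}\|v(t)\|_\infty\,dt\le\sqrt{2\theta/\pi}\,(1+2\Lambda)\theta .$$

Hence $\|v(s)\|_\infty\le(1+2\Lambda)\sqrt\theta$ for some $s\in[\theta,2\theta]$. After time $s$, and as long as $\|v\|_\infty\le\frac14$, we have $u\le2H$. Step 2 then gives $\|g(t)\|_\infty\le2^\alpha bC_1t^{-1/2}$, so

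$$\|v(t)\|_\infty\le(1+2\Lambda)\sqrt\theta+2^{\alpha+1}bC_1\sqrt t\le C\sqrt t .$$

Choose $\tau$ with $C\sqrt\tau<\frac14$. Then the condition $\|v\|_\infty\le\frac14$ never fails, which proves (5). Since $u$ stays bounded, $T>\tau$. ∎

### A.6 Proof of Lemma 6

Let $u_1,u_2$ be two such solutions. Since $c_i(0+)=0$, we have $c_i(s)\le\Lambda s$. Apply Lemma 5 from time $s$ with $\theta=\Lambda s$, and let $s\downarrow0$. Both solutions then satisfy (5) for $0<t\le\min(t_1,\tau)$, with the same function $h=S(t)\mu$.

Put $w=u_1-u_2$. As $u_i\le2H$ and $H\ge\frac14$, we have

$$w_t=w_{xx}-aw+Vw+b(c_1-c_2)u_2^\alpha,\qquad0\le V\le\alpha bc_1(2H)^{\alpha-1}\le C't^{-1/2}.$$

The coefficient $P(t)=b\int u_2^\alpha$ need not be integrable at $t=0$, but it enters with a favorable sign. Let $Z_\pm=\int w_\pm$ be the masses of the positive and negative parts of $w$. Then $c_1-c_2=Z_--Z_+$. Kato's inequality gives, for almost every $t$,

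$$Z_+'\le C't^{-1/2}Z_++P\,(Z_--Z_+)_+,\qquad Z_-'\le C't^{-1/2}Z_-+P\,(Z_+-Z_-)_+ .$$

The last term vanishes for whichever of $Z_\pm$ is larger. So the locally Lipschitz function $Z=\max(Z_+,Z_-)$ satisfies $Z'\le C't^{-1/2}Z$ almost everywhere. By (5), $Z(0+)=0$. Gronwall's inequality gives $Z=0$ for small $t$, and classical uniqueness does the rest. ∎

### A.7 Proof of Proposition 1 and Corollary 1

Let $u$ be the classical solution with datum $u_0$, and take $u_n$ as in part 2. Each $u_n$ is global, and $u_n\to u$ uniformly on compact subintervals of $[0,T)$. If $T=\infty$, there is nothing more to prove.

Let $T<\infty$. The functions $c_n-\Lambda t$ are nonincreasing. By Helly's theorem, every subsequence has a further subsequence along which $c_n\to\bar c$ pointwise. Lemma 4 gives $\bar c(T+)=0$.

Given $\theta\in(0,\tau/3)$, choose $s\in(T,T+\theta)$ with $\bar c(s)<\theta$. For large $n$, Lemma 5 applies from time $s$ and gives

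$$\|u_n(t)\|_\infty\le(4\pi(t-s))^{-1/2}+\tfrac14\qquad(T+3\theta\le t\le T+\tau).$$

Since $\theta$ is arbitrary, a further subsequence converges locally uniformly on $[-1,1]\times(T,T+\tau]$. Its limit $\bar u$ is a classical solution with $f(s)=s^\alpha$. It has $K$-cap values and pool $\bar c$, and it obeys the bound in part 1.

By equicontinuity off the tip, $\bar u(t)\to u(\cdot,T-)$ uniformly away from $x=0$ as $t\downarrow T$. The total mass of $\bar u(t)$ tends to one, whereas $u(\cdot,T-)$ has mass $1-c(T-)$. Therefore

$$\bar u(t)\rightharpoonup u(\cdot,T-)\,dx+c(T-)\delta_0 .$$

By Lemma 6, this condition determines $\bar u$. So the whole sequence converges, and the limit does not depend on $(f_n)$.

At time $T+\tau$, the $K$-caps $u_n(T+\tau)$ converge uniformly to the $K$-cap $\bar u(T+\tau)$. We can therefore repeat the argument with the same constants. Each repetition advances time by more than $\tau$, which gives a burst solution on $[0,\infty)$. Its uniqueness follows from classical uniqueness between bursts and from Lemma 6 at each burst.

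For Corollary 1, let $u_n^k$ be the solution with feedback $f_n$ and the $k$th datum. By part 2, $u_n^k\to u$ as $\min(n,k)\to\infty$, uniformly on a neighborhood of $J$. Letting $n\to\infty$ first shows that, for large $k$, the $k$th burst solution is uniformly close to $u$ there. In particular, it has no burst in $J$. ∎

### A.8 Two auxiliary lemmas

From here on, $f(s)=s^\alpha$. Put $\gamma=(\alpha+3)/2$ and $\nu=2/(\gamma-1)$. Then $3<\gamma<\alpha$ and $2/(\alpha-1)<\nu<1$. The next lemma adapts the method of Friedman and McLeod (1985).

**Lemma 8.** *Suppose that $u(t_1)\in C^1[-1,1]$, that $u_x+\varepsilon xu^\gamma\le0$ on $[0,1]$ at time $t_1$, and that*

$$2\gamma\varepsilon u^{\gamma-1}\le(\gamma-1)a+(\alpha-\gamma)bcu^{\alpha-1}\quad\text{on }I\times[t_1,t_2). \tag{9}$$

*Then, for $t_1\le s\le t<t_2$ and $0<r\le\frac12$,*

$$1-c(t)\le e^{-a(t-s)}(1-c(s))+C_\varepsilon r^{1-\nu}+C_r(1+b)(t-s). \tag{10}$$

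*Here $C_\varepsilon$ depends only on $\varepsilon,\alpha$, and $C_r$ only on $r,\alpha$.*

*Proof.* Let $W=u_x+\varepsilon xu^\gamma$. A direct computation gives

$$\begin{aligned}&W_t-W_{xx}+\big(a-\alpha bcu^{\alpha-1}+2\gamma\varepsilon u^{\gamma-1}\big)W\\&\qquad\le\varepsilon xu^\gamma\big[2\gamma\varepsilon u^{\gamma-1}-(\gamma-1)a-(\alpha-\gamma)bcu^{\alpha-1}\big]\le0 .\end{aligned}$$

Since $W\le0$ at $x=0$ and $x=1$, the inequality $W\le0$ persists. Integrating it gives $u\le(\nu/\varepsilon)^{\nu/2}|x|^{-\nu}$. So the mass in $|x|<r$ is at most $C_\varepsilon r^{1-\nu}$.

Take a smooth $\zeta$ with $0\le\zeta\le1$ that vanishes for $|x|\le r/2$ and equals one for $|x|\ge r$. On its support $u\le1/r$, so

$$\frac d{dt}\int u\zeta\le-a\int u\zeta+C_r(1+b).$$

Integrating this and adding the mass in $|x|<r$ gives (10). ∎

Because $u^{\gamma-1}\le1+u^{\alpha-1}$, condition (9) holds whenever $c\ge\eta>0$ and $\varepsilon$ is small in terms of $\eta$.

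For small $\ell>0$, let $\varphi_\ell$ be the multiple with integral one of

$$(x^2+\ell^2)^{-\nu/2}-(1+\ell^2)^{-\nu/2}.$$

Since $\nu<1$, the normalizing factor has a finite positive limit as $\ell\to0$. These functions are $K$-caps for a common $K$. With constants depending only on $\alpha$, they satisfy

$$\varphi_\ell\le C_0\ell^{-\nu},\qquad\varphi_\ell\ge\kappa\ell^{-\nu}\ \text{ on }|x|\le\ell,\qquad\varphi_\ell'\le-\varepsilon_0x\varphi_\ell^\gamma\ \text{ on }[0,1].$$

We also need a classical blow-up test (Weissler, 1981). Suppose that $u(0)\ge m\varphi_\ell$ and $T>\ell^2$. By Jensen's inequality, $y(s)=\int p_{\ell^2-s}(0,x)u(x,s)\,dx$ satisfies $y'\ge-ay+bcy^\alpha$. By (7), $y(0)\ge\kappa m\ell^{-\nu}$. As $y$ remains finite on $[0,\ell^2]$,

$$\kappa\,b\,m^{\alpha-1}\ell^{-\nu(\alpha-1)}e^{-(\alpha-1)a\ell^2}\int_0^{\ell^2}c\,dt\le1, \tag{11}$$

where $\kappa$ depends only on $\alpha$.

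**Lemma 9.** *Fix a small $\ell'$ and numbers $m>0$, $m'\ge0$ with $q=1-m-m'>0$. For small $\ell$, the solution with datum $m'\varphi_{\ell'}+m\varphi_\ell$ blows up by time $\ell^2$. The size of this burst tends to $q$ as $\ell\to0$.*

*Proof.* The datum satisfies $u_x+\varepsilon xu^\gamma\le0$ for $\varepsilon\le2^{1-\gamma}\varepsilon_0$. Fix such an $\varepsilon$ for which (9) holds when $c\ge q/2$. Apply (10) with $s=0$, taking first $r$ and then $\ell$ small. Together with (4) and a continuity argument, this gives $c=q+o(1)$ on $[0,\min(T,\ell^2))$. Since $\nu(\alpha-1)>2$, inequality (11) fails for small $\ell$. Hence $T\le\ell^2$. ∎

### A.9 Proof of Lemma 7

Let $u^k$ be the perturbed solutions, with pools $c^k$ and maximal times $T^k$. Continuous dependence gives $\liminf T^k\ge T$. Choose $t_1\in(0,T)$ with $c>3q/4$ on $[t_1,T)$.

On $(0,1)$, the function $z=-u^k_x\ge0$ satisfies $z_t\ge z_{xx}-az$. At time $t_1/2$,

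$$\int_0^1z\sin\pi x\,dx=\pi\int_0^1u^k\cos\pi x\,dx .$$

This has a positive limit, because $u(\cdot,t_1/2)$ is nonincreasing and nonconstant on $[0,1]$. At a fixed positive time, the Dirichlet kernel of $(0,1)$ is at least $\kappa\sin\pi x\sin\pi y$. Hence $z(x,t_1)\ge\kappa\sin\pi x$ for large $k$. Also, $x\,u^k(x,t_1)^\gamma\le Cx(1-x)$. So Lemma 8 applies from time $t_1$, with one $\varepsilon$ for all large $k$, as long as $c^k\ge q/2$.

Apply (10) and (4) with $s=T-\delta$. Given $\xi\in(0,q/2)$, a continuity argument shows that, for all small $\delta$ and all sufficiently large $k$,

$$|c^k-q|\le\xi\quad\text{on }[T-\delta,\min(T^k,T+\delta)).$$

If $T^k>T+\delta$ for infinitely many $k$, a Helly subsequence would contradict Lemma 4 with $f_n(s)=s^\alpha$. Thus $T^k\to T$ and $c^k(T^k-)\to q$. ∎

### A.10 Proof of Proposition 2

Fix $m_0\in(0,1-q)$. For $m\in[m_0,1]$, let $T(m)$ be the maximal time of the solution with datum $m\varphi_\ell$. When it is finite, let $q(m)$ be the size of that burst. Using Lemma 9, choose $\ell$ so small that:

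- $\ell^2\le\tau/4$, $T(m_0)\le\ell^2$ and $q(m_0)>q$;
- inequality (11) fails whenever $m\ge m_0$ and $c\ge\tau/8$ on $[0,\ell^2]$.

For each $m$, either $T(m)\le\ell^2$ or the pool is below $\tau/8$ at some time in $[0,\ell^2]$. Lemma 5 then gives

$$T(m)\le\tau/2\quad\text{or}\quad T(m)>\tau. \tag{12}$$

For $m=1$ the initial pool is empty, so Lemma 5 with $\theta\to0$ gives $T(1)>\tau$.

Let $m^*\le1$ be maximal such that $T(m)\le\tau/2$ and $q(m)>0$ on $[m_0,m^*)$. By Lemma 7, $m^*>m_0$ and $q(\cdot)$ is continuous on $[m_0,m^*)$. The maximal time is lower semicontinuous, so $T(m^*)\le\tau/2$, and hence $m^*<1$. If $q(m^*)$ were positive, Lemma 7 and (12) would contradict maximality. Thus $q(m^*)=0$.

For small $\theta>0$, choose $s<T(m^*)$ at which the pool for $m^*$ is below $\theta$. The same holds for nearby $m<m^*$. Since $T(m)\le\tau/2$, Lemma 5 gives $T(m)\le s+2\theta$. Then $q(m)\le(1+2\Lambda)\theta$ by (4). So $q(m)\to0$ as $m\uparrow m^*$, and the intermediate value theorem gives the size $q$.

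Finally, $M(t)=u(0,t)$ satisfies $M'\le bcM^\alpha$ and tends to infinity as $t\uparrow T$. If $c(T-)=0$, then

$$M(t)^{1-\alpha}\le(\alpha-1)b\int_t^Tc=o(T-t).\qquad∎$$

### A.11 Proof of Proposition 3

**Step 1: A burst starting from an empty pool.** Take

$$u(0)=\varphi_\ell,\qquad a=\ell^{-2},\qquad b=B\ell^{\nu(\alpha-1)-2},$$

where $B$ satisfies $\kappa Be^{1-\alpha}>5$, with $\kappa$ from (11). Note that $b\le1$ for small $\ell$.

Write $u=\ell^{-\nu}w$. The peak $N(t)=w(0,t)$ satisfies $N(0)\le C_0$ and $N'\le Ba N^\alpha$. Hence $w\le2C_0$ for $0\le at\le\delta$, with $\delta\in(0,\frac12]$ independent of $\ell$. Condition (9) becomes

$$2\gamma\varepsilon w^{\gamma-1}\le\gamma-1+(\alpha-\gamma)Bcw^{\alpha-1}.$$

Let $\eta=(1-e^{-\delta})/2\le\frac14$. Choose $\varepsilon\le\varepsilon_0$, independent of $\ell$, so that this condition holds whenever $w\le2C_0$ or $c\ge\eta$. Then choose $r$, and finally $\ell$, so that $C_\varepsilon r^{1-\nu}+2C_r\ell^2\le\eta/2$.

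As long as (9) holds and $t<\min(T,\ell^2)$, inequality (10) gives

$$c(t)\ge1-e^{-at}-\eta/2 .$$

The right side is at least $3\eta/2$ once $at\ge\delta$. By continuity, (9) and this bound hold on all of $[0,\min(T,\ell^2))$.

If $T>\ell^2$, then $\ell^{-2}\int_0^{\ell^2}c\ge e^{-1}-\frac18>\frac15$, which contradicts (11). So $\delta/a<T\le\ell^2$, and this burst has size at least $3\eta/2$. We now fix $\ell$, $a$ and $b$, together with the corresponding $K$ and $\tau$. Since $c(0)=0$, Lemma 5 gives $T>\tau$.

**Step 2: Inserting an earlier burst.** Let $u^k$ be the burst solution with datum

$$(1-2/k)\varphi_\ell+k^{-1}\varphi_{\ell_k}.$$

Its initial pool is $1/k$. By Lemma 9, we can choose $\ell_k$ so that $u^k$ has a burst of positive size before time $1/k$.

Apply Lemma 5 with $\theta=1/k$ to saturated solutions with this datum, and pass to the limit by Proposition 1. For large $k$, this shows that $u^k$ has no burst in $(2/k,\tau]$, and that on this interval

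$$0\le u^k(t)-S(t)u^k(0)\le C\sqrt t .$$

The data converge to $\varphi_\ell$ in $L^1$. Hence $(u^k)$ is locally uniformly precompact for $0<t\le\tau$. Every limit is a classical solution with $K$-cap values and weak initial value $\varphi_\ell\,dx$. By Lemma 6, every limit equals $u$.

Thus $u^k(\tau/2)\to u(\tau/2)$ uniformly. By Lemma 7, for large $k$ the solution $u^k$ has a further burst of positive size near time $T$. ∎
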